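# Capacity bounds for continuous-discrete multiple target tracking with accurate sensors and out-of-sequence measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to a constant factor, how many targets a set of accurate sensors can track, and how their scans should be timed. Over a fixed time horizon, targets appear at rate $\lambda$, have exponential life spans and follow the Wiener velocity model in $d$ dimensions. There are $m\ge2$ position sensors with a small revisit time $\Delta$ and noise standard deviation $\sigma=\Delta^s$, where $3/2<s<2+1/(2m-2)$. The detection probability is a constant in $(0,1)$ and clutter is at most proportional to $\lambda$. The critical rate is $\lambda_m=(\Delta^{3/2}\sigma^{m-1})^{-d/m}$. If $\lambda/\lambda_m$ is large, then for every deterministic schedule the posterior target intensity away from the scan times, given all past and future scans, is close to the prior intensity. If $\lambda/\lambda_m$ is small and the sensors are offset by about $\sigma/\sqrt\Delta$, a polynomial-time filter estimates nearly all targets to within a constant factor of single-target accuracy. Synchronised and evenly staggered sensors fail at a polynomially smaller rate. Out-of-sequence scans from a second sensor can therefore make the difference between tracking nearly all targets and nearly none. In that regime, a filter that only extends and prunes track hypotheses needs a number of them exponential in the delay to retain the correct associations.

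## I. Introduction

Multiple target tracking (MTT) in crowded scenes arises in space surveillance, astronomical surveys and particle tracking. A designer of such a system needs to know how many targets the sensors can support and when each sensor should scan. If some scans reach the processing centre out-of-sequence (OOS), the designer also needs to know whether they are worth processing.

Exact OOS updates for one target are given in [1], [2]. García-Fernández and Yi [3] obtained the exact update for targets that appear, move and disappear in continuous time, within the trajectory Poisson multi-Bernoulli mixture (TPMBM) filter [4]. Their update does not revisit earlier measurements, and it gave moderate gains in simulations. This leaves open what the exact posterior can achieve, how much of it can depend on the late scans, and what it costs not to revisit measurements.

Scan timing was studied in [5] in terms of estimation error variance, which favours evenly staggered scans for identical sensors. Asteroid surveys instead take closely spaced exposures, join them into short tracks and link these tracks [6]. The effect of target density on data association was analysed in [7]. Rigorous thresholds for matching two point clouds are proved in [8], and the benefit of additional views is shown in [9]. The closest theoretical work is by Wang and Hu [10], who show that almost exact matching of several Gaussian views is governed by their shared information. Matching thresholds do not by themselves limit a tracker, which might accumulate weak evidence over many scans without associating any measurement.

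In this paper, we bound the performance of state estimation itself. We use the continuous-time model of [3] with Wiener velocity dynamics, constant detection probability $p_D\in(0,1)$ and accurate sensors, meaning $\sigma\le\Delta^{3/2}$. The number of scans can be of order $1/\Delta$.

The first contribution is a converse for every deterministic schedule. Above a constant multiple of $\max\{\lambda_m,\Delta^{-3d/2}\log(1/\Delta)\}$, the posterior probability hypothesis density (PHD) away from the scan times is close to the prior PHD, even without clutter. The main step shows that, because of missed detections, the target-generated measurements contain an almost exactly independent Poisson clutter process.

The second contribution is a filter for nearly synchronous sensors that matches this converse up to a constant factor, in the noise range stated in the abstract. Relative to synchronised or evenly staggered sensors, the number of trackable targets grows by at least the order of $(\Delta^{3/2}/\sigma)^{d(m-1)/m}/\log(1/\Delta)$.

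The third contribution concerns two nearly synchronous sensors, one of which is delayed. We show that its scans can be indispensable, and we give a lower bound on the number of hypotheses needed to absorb them without reprocessing.

Section II presents the models. Section III gives the converse and Section IV the filter. OOS measurements are treated in Section V, and Section VI concludes. The longer proofs are in the appendices.

## II. Background

This section describes the targets, the sensors and the performance criterion. Table I lists the main symbols.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf x_t$ | set of target states at time $t$ |
| $Z=(\mathbf z_k)_k$ | all scans, taken at times $t_k$ |
| $D_t(x)$, $D_t(x\mid Z)$ | prior and posterior PHD (intensity) of $\mathbf x_t$ |
| $\lambda_b$ | $(\Delta^{3/2}\sigma^{b-1})^{-d/b}$, for $b=1,\dots,m$ |
| $a$ | $\lambda\Delta^{3d/2}=\lambda/\lambda_1$ |
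| $h$ | $\Delta/(2m)$ |

### A. Continuous time multi-target model

From time 0, targets appear according to a Poisson process with rate $\lambda$. They are independent and have exponential life spans with rate $\mu$. The state $x=(p,v)\in\mathbb R^{2d}$ at appearance is Gaussian with mean $\bar x_a$ and covariance $P_a\succ0$. Over a time $\beta$, the Wiener velocity model has transition matrix and noise covariance

$$
F_\beta=\begin{pmatrix}I&\beta I\\0&I\end{pmatrix},\qquad
Q_\beta=q\begin{pmatrix}\frac{\beta^3}{3}I&\frac{\beta^2}{2}I\\ \frac{\beta^2}{2}I&\beta I\end{pmatrix},\qquad q>0. \tag{1}
$$

The trajectories thus form a Poisson point process (PPP).

### B. Sensors and schedules

Scans are taken at deterministic times in $[1,T]$, with $T>2$. There are $m$ sensors, and consecutive scans of each sensor are at least $\Delta$ apart. In each scan, each alive target is independently detected with probability $p_D\in(0,1)$ and then yields a measurement with law $\mathcal N(p,\sigma^2I)$. Clutter, which may be absent, is an independent PPP in each scan. Its intensity and its expected number of points are at most $\kappa\lambda$.

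The parameters $d,m,T,\mu,q,\bar x_a,P_a,p_D,\kappa$ are fixed. We vary $\lambda$, $\Delta\le1/2$ and $0<\sigma\le\Delta^{3/2}$, so that $\lambda_1\le\dots\le\lambda_m$. The positive constants $c$ and $C$ may change between occurrences. They never depend on $\lambda$, $\Delta$, $\sigma$ or the schedule.

A *group* is a maximal run of scans whose consecutive gaps are smaller than $2h$. Any $m+1$ scans span a time of at least $\Delta$, so a group has at most $m$ scans. A *reporting time* is a time $t\in[2,T]$ at distance at least $h$ from every scan. The sensors are *synchronised* if they all scan at the same times, and *evenly staggered* if consecutive scans are $\Delta/m$ apart.

### C. Performance criterion

At a reporting time, the position and velocity errors are at least of order $\Delta^{3/2}$ and $\Delta^{1/2}$, even for one target with known associations. We therefore use the norm

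$$
\|x\|_\Delta=|p|/\Delta^{3/2}+|v|/\Delta^{1/2}. \tag{2}
$$

Given an estimate $\hat{\mathbf x}$ of $\mathbf x_t$, consider one-to-one pairings of targets and estimates in which each pair is within distance $r$. The error $e_r$ is the smallest possible number of unpaired elements, that is, missed plus false targets. Reporting the empty set gives $e_r=|\mathbf x_t|$.

For $t\in[2,T]$, we have $c\lambda\le\mathbb E|\mathbf x_t|\le C\lambda$ and $D_t(x)\le C\lambda$. A ball of radius $r$ has volume $Cr^{2d}\Delta^{2d}$. Targets are therefore separated at this accuracy when $\lambda\Delta^{2d}$ is small.

## III. Limit on the number of targets

This section shows that the posterior PHD becomes uninformative when there are too many targets.

### A. Clutter generated by the targets

The quantity $a$ is the order of the number of targets in a position cell of side $\Delta^{3/2}$. When it is large, the scans have the following structure.

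**Proposition 1.** *For every $R\ge1$ there are $c,C>0$ such that, for every schedule, the law of $Z$ is within total variation distance*

$$
\eta=C\Delta^{-1-3d/2}e^{-ca} \tag{3}
$$

*of the law of $(\Pi_k\cup\mathbf z_k')_k$. Here the $\Pi_k$ are independent PPPs with intensity $c\lambda$ on $[-R,R]^d$, and they are independent of the random sets $(\mathbf z_k')_k$.*

The proof is in Appendix A. The approximation holds jointly for all scans, although the same targets persist over many of them. Any further target is therefore observed against independent clutter, even if the sensors produce none.

### B. Collapse of the posterior PHD

**Theorem 2.** *For every $\varepsilon>0$ there is $C$ with the following property. If every group has at most $b\le m$ scans and*

$$
\lambda\ge C\max\{\lambda_b,\ \lambda_1\log(1/\Delta)\}, \tag{4}
$$

*then at every reporting time*

$$
\mathbb E\int|D_t(x\mid Z)-D_t(x)|\,dx\le\varepsilon\lambda. \tag{5}
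$$

*In particular, we can take $b=m$ for any schedule, and $b=1$ for one sensor or evenly staggered sensors. For synchronised sensors, (4) with $b=1$ also implies (5).*

The proof is in Appendix B. Since $Z$ includes the scans after $t$, the theorem limits smoothers as well as filters, whatever the order of arrival.

**Corollary 3.** *For every $r>0$ there is $c>0$ such that, if (5) holds and $\lambda\Delta^{2d}\le c$, every estimator based on $Z$ satisfies $\mathbb Ee_r\ge\mathbb E|\mathbf x_t|-2\varepsilon\lambda$.*

*Proof.* We may assume $\mathbb E|\hat{\mathbf x}|<\infty$. Paired targets lie in the union of the balls of radius $r$ around the estimates. By (5), the expected number of targets in this union is at most $Cr^{2d}\lambda\Delta^{2d}\,\mathbb E|\hat{\mathbf x}|+\varepsilon\lambda$. For small $c$, this is at most $\frac12\mathbb E|\hat{\mathbf x}|+\varepsilon\lambda$. Finally, $e_r$ equals $|\mathbf x_t|+|\hat{\mathbf x}|$ minus twice the number of pairs. ∎

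In this regime, no tracker does appreciably better than reporting no targets.

## IV. Tracking with nearly synchronous sensors

This section gives a schedule and a filter that reach the rate $\lambda_m$, for $m\ge2$.

### A. Schedule and filter

In period $i=0,1,\dots$, sensor $k$ scans at time

$$
\tau_i+(k-1)\delta,\qquad \tau_i=1+i\Delta,\qquad \delta=\frac{\sigma}{m\sqrt\Delta}. \tag{6}
$$

This offset is just long enough for two scans to measure velocity with an error of order $\Delta^{1/2}$.

A *tuple* $y=(z_1,\dots,z_m)$ contains one measurement from each scan of a period. Its state estimate and residual are

$$
\hat x(y)=\Big(z_1,\frac{z_2-z_1}{\delta}\Big),\qquad
\mathrm{res}(y)=\max_k\frac{|z_k-z_1-(k-1)(z_2-z_1)|}{\sigma}.
$$

If $y'$ is a tuple from $j\ge1$ periods before $y$, the cost of linking them is

$$
g(y,y')=\big\lceil\max\{j,\ \mathrm{res}(y),\ \|\hat x(y)-F_{j\Delta}\hat x(y')\|_\Delta\}\big\rceil. \tag{7}
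$$

Let $G$ be a positive integer and $n=1+\lceil2dm\log_2(1/\Delta)\rceil$. A tuple $y_0$ is *confirmed* if there are tuples $y_1,\dots,y_n$ in successively earlier periods such that

$$
\sum_{j=1}^kg(y_{j-1},y_j)\le Gk,\qquad k=1,\dots,n. \tag{8}
$$

To allow for delays, fix an integer $\ell\ge0$. At time $t$, the filter proceeds as follows.

1. Find the confirmed tuples in the last $G$ periods whose scans were all taken by time $t-\ell\Delta$.
2. Predict their state estimates to time $t$.
3. Report a maximal subset of these predictions whose mutual distances exceed $2r/3$.

Condition (8) can be checked by dynamic programming over the current tuple, the number of links and the accumulated cost. For fixed $m$ and $G$, the expected running time is polynomial in $\lambda$ and $\log(1/\Delta)$. Linking short tracks is established practice [6]. Our analysis also covers the case in which almost all tuples with a small residual and a plausible velocity are false.

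### B. Performance

**Theorem 4.** *Let $m\ge2$ and use schedule (6). For every $\varepsilon>0$ and $\ell\ge0$ there are $G$, $r$ and $c>0$ such that, if*

$$
\Delta\le c,\qquad\sigma\le c\Delta^{3/2},\qquad1\le\lambda\le c\min\{\lambda_m,\Delta^{-2d}\},
$$

*the filter satisfies $\mathbb Ee_r\le\varepsilon\lambda$ at every $t\in[2,T]$.*

The proof is in Appendix C. The optimal estimator based on the exact posterior does at least as well.

Now let $\sigma=\Delta^s$ with $3/2<s<2+1/(2m-2)$. As $\Delta\to0$, we have $\lambda_1\log(1/\Delta)\ll\lambda_m\ll\Delta^{-2d}$. Theorems 2 and 4 then match, and the critical appearance rate, optimised over schedules, is within a constant factor of

$$
\lambda_m=\Delta^{-3d/2}\left(\frac{\Delta^{3/2}}{\sigma}\right)^{d(m-1)/m}. \tag{9}
$$

The ratio in brackets is proportional to the tracking index [11].

**Example 5.** Let $d=2$, $\sigma=\Delta^2$ and $\Delta\to0$. Any fixed number of synchronised or evenly staggered sensors fails once $\lambda\ge C\Delta^{-3}\log(1/\Delta)$. With the best timing, the critical rate is of order $\Delta^{-7/2}$ for two sensors and $\Delta^{-11/3}$ for three. ♦

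## V. OOS measurements

This section considers two sensors with schedule (6). The scan of sensor 2 from period $i$ is the next to arrive after the scan of sensor 1 from period $i+\ell$. We are mainly interested in the regime

$$
\sigma=\Delta^s,\quad\lambda=\Delta^{-d\nu},\quad\tfrac32<s\le\tfrac52,\quad\tfrac32<\nu<\tfrac{2s+3}{4},\quad\ell\text{ fixed},\quad\Delta\to0. \tag{10}
$$

### A. Value of the OOS scans

Discarding the late scans leaves one sensor. Under (10), Theorem 2 and Corollary 3 then give $\mathbb Ee_r\ge(1-o(1))\mathbb E|\mathbf x_t|$ at reporting times, for every tracker and every fixed $r$. If the late scans are used, Theorem 4 gives $\mathbb Ee_r\le\varepsilon\lambda$ for a fixed $r$ that depends on $\varepsilon$ and $\ell$.

This gain depends on the time stamps. By Theorem 2, it vanishes if the late scans are taken at the same times as the in-sequence scans. It also vanishes if they are taken halfway between them.

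### B. Cost of not reprocessing

A *hypothesis* is a set of measurements with at most one from each scan. We say that a tracker *does not reprocess* if it keeps a list of hypotheses subject to one rule. After each arrival, removing the new scan's measurement, if any, from a listed hypothesis leaves either the empty set or a hypothesis of the previous list. The list may otherwise depend on the received data in any way.

The local hypotheses of the TPMBM filter with the OOS update of [3] follow this rule under any gating and pruning. Filters that merge hypotheses are not covered.

Fix a window of periods $i-1,\dots,i+\ell$. A period in the window is *complete* for a target if both sensors detect it. A target with a complete period is *retained* if some listed hypothesis eventually contains its measurements from all its complete periods. Let $\mathcal L$ be the list just before the scan of sensor 2 from period $i$ arrives.

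**Theorem 6.** *For every $\varepsilon>0$ there is $C$, independent of $\ell$, such that the following holds if $a\ge C\log(1/\Delta)$. For every tracker that does not reprocess and every $j\ge1$, the expected number of retained targets with at least $j$ complete periods is at most*

$$
(\ell+2)(C/a)^{j-1}\,\mathbb E|\mathcal L|+\varepsilon\lambda. \tag{11}
$$

**Corollary 7.** *Assume (10), and suppose that a tracker must retain all but an expected $o(\lambda)$ of the targets with a complete period. If it does not reprocess, then*

$$
\mathbb E|\mathcal L|\ge c_\ell\,\lambda\,\Delta^{-d(\nu-3/2)(\ell+1)}
$$

*for some $c_\ell>0$. If $s=5/2$, a tracker that stores and regroups the scans of the window meets the requirement with $O(\lambda)$ hypotheses in expectation.*

Both results are proved in Appendix D. Each period of delay multiplies the lower bound by a factor of order $a$, because the tracker must branch on each scan of sensor 1 before the scan that resolves it arrives. The bound concerns retaining the associations. It does not apply to a tracker that only estimates states and deliberately skips scans.

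## VI. Conclusions

For Wiener velocity targets, $p_D\in(0,1)$ and the noise range of Section IV-B, we have determined the largest trackable appearance rate up to a constant factor. Nearly synchronous sensors attain it, whereas synchronised and evenly staggered sensors lose a polynomial factor. With the optimal timing, OOS scans can be indispensable, and retaining their associations without reprocessing can cost exponentially many hypotheses in the delay.

We have not identified the sharp constant. The converse does not cover $p_D=1$ or schedules that adapt to the data, and the case $\sigma>\Delta^{3/2}$ is not treated.

## References

[1] Y. Bar-Shalom, "Update with out-of-sequence measurements in tracking: exact solution," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 38, 2002.

[2] W. Koch and F. Govaers, "On accumulated state densities with applications to out-of-sequence measurement processing," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 47, 2011.

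[3] Á. F. García-Fernández and W. Yi, "Continuous-discrete multiple target tracking with out-of-sequence measurements," arXiv:2106.04898, 2021.

[4] K. Granström, L. Svensson, Y. Xia, J. L. Williams, and Á. F. García-Fernández, "Poisson multi-Bernoulli mixture trackers: continuity through random finite sets of trajectories," in *Int. Conf. Information Fusion*, 2018.

[5] R. Niu, P. K. Varshney, K. Mehrotra, and C. Mohan, "Temporally staggered sensors in multi-sensor target tracking systems," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 41, 2005.

[6] J. Kubica et al., "Efficient intra- and inter-night linking of asteroid detections using kd-trees," *Icarus*, vol. 189, 2007.

[7] S. Mori, K.-C. Chang, and C.-Y. Chong, "Performance analysis of optimal data association with applications to multiple target tracking," in *Multitarget-Multisensor Tracking: Applications and Advances*, vol. II. Artech House, 1992.

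[8] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," arXiv:2107.05567, 2021.

[9] T. L. H. Wee, K. Y. Yang, Z. Fan, and C. Mao, "Geometric planted matchings in high dimensions: The power of multiple views," arXiv:2607.09026, 2026.

[10] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892, 2026.

[11] P. R. Kalata, "The tracking index: a generalized parameter for α-β and α-β-γ target trackers," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 20, 1984.

[12] D. R. McDonald, "On local limit theorem for integer-valued random variables," *Theory Probab. Appl.*, vol. 24, 1980.

[13] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Commun. Math. Phys.*, vol. 123, 1989.

[15] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

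## Appendix A

This appendix proves Proposition 1. We extract fair coin flips from the detections, in the manner of the Bernoulli part decomposition [12]. We then extract a Poisson variable from their sum.

### A. The Poisson part of a binomial variable

**Lemma 8.** *The law $\mathrm{Bin}(n,1/2)$ is within total variation distance $Ce^{-cn}$ of the law of the sum of a Poisson variable with mean $n/72$ and an independent nonnegative integer variable.*

*Proof.* Let $\theta=n/72$ and write $(1+z)^ne^{-\theta z}=\sum_j\xi_jz^j$. Differentiation gives

$$
(j+1)\xi_{j+1}=(n-\theta-j)\xi_j-\theta\xi_{j-1},\qquad\xi_{-1}=0,\quad\xi_0=1.
$$

If $j\le3n/4$, $\xi_j>0$ and $\xi_{j-1}\le8\xi_j$, the right side is at least $(n/4-9\theta)\xi_j=n\xi_j/8$. Hence $\xi_{j+1}\ge\xi_j/8$. By induction, $\xi_j>0$ for all $0\le j\le3n/4$.

Define a measure by $W(j)=2^{-n}e^\theta\xi_j$ for $0\le j\le3n/4$, and zero elsewhere. The convolution $\mathrm{Poi}(\theta)*W$ is nonnegative and agrees with $\mathrm{Bin}(n,1/2)$ on $[0,3n/4]$. Using Hoeffding's inequality, this has three consequences.

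- The mass of $W$ is at least $1-e^{-n/8}$.
- Since $W(j)\le e^\theta2^{-n}\binom nj$, the mass of $W$ above $5n/8$ is at most $e^{n/72-n/32}$.
- The mass of $W$ on $[0,5n/8]$ is at most $1/\mathbb P(\mathrm{Poi}(\theta)\le n/8)\le1+Ce^{-cn}$.

Thus $W$ has mass $1+O(e^{-cn})$, and normalising it proves the lemma. ∎

### B. Proof of Proposition 1

We may assume that $a$ exceeds a large constant, since otherwise $C$ can be chosen so that $\eta\ge1$. Divide $[-R,R]^d$ into equal cubic cells with side between $\Delta^{3/2}/2$ and $\Delta^{3/2}$. There are at most $C\Delta^{-1-3d/2}$ pairs $(k,A)$ of a scan and a cell.

Extend the time span of each group by $h$ on both sides. The resulting open intervals are disjoint and have length at most $\Delta$. Let $\mathcal G$ record the appearance and disappearance times of all targets, and their paths outside these intervals. The *outcome* of a target in a group is the collection of measurements that it generates there. By the Markov property, all outcomes are independent given $\mathcal G$.

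Consider a target alive throughout the interval containing scan $k$. Let $\beta_1,\beta_2\ge h$ be the distances from $t_k$ to the ends of the interval. Given $\mathcal G$, its measurement in scan $k$, if present, is Gaussian with some mean $\bar p_k$ and covariance

$$
\left(\frac{q\beta_1^3\beta_2^3}{3(\beta_1+\beta_2)^3}+\sigma^2\right)I. \tag{12}
$$

This covariance lies between $c\Delta^3I$ and $C\Delta^3I$.

Independently in each group, assign each such target to a uniformly chosen scan of the group. Call it *eligible* for $(k,A)$ if it is assigned to $k$ and $\bar p_k\in A$.

An eligible target has an empty outcome with probability at least $(1-p_D)^m$. By (12), the outcome consisting only of a point $z\in A$ in scan $k$ has density at least $c/\mathrm{vol}(A)$. Its outcome law therefore dominates $\alpha U_{k,A}$ for a constant $\alpha>0$. Here $U_{k,A}$ is the law that gives, with equal probabilities, nothing or one uniform point of $A$ in scan $k$. We generate the outcome by *selecting* the target with probability $\alpha$. We then draw from $U_{k,A}$ if it is selected, and from the residual law otherwise.

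By the marking theorem for PPPs, the number of targets selected for $(k,A)$ is Poisson. To bound its mean, consider the targets that appear in $[0,1/2]$ and survive until $T+1$. Their expected number is at least $c\lambda$. Given the appearance time, $\bar p_k$ is Gaussian with bounded mean and covariance. Its covariance is also at least $cI$, because $\mathcal G$ contains the state at appearance and $P_a\succ0$. The density of $\bar p_k$ is therefore bounded below on the cube, and the Poisson mean is at least $c_1a$ for a constant $c_1>0$.

Let $n=\lfloor c_1a/2\rfloor$. By a Poisson tail bound and a union bound, every pair $(k,A)$ has at least $n$ selected targets, except with probability $C\Delta^{-1-3d/2}e^{-ca}$. For each pair, set aside the outcomes of the first $n$ selected targets in order of appearance. If there are fewer than $n$, add independent draws from $U_{k,A}$. This alters the scans only on the exceptional event.

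Given $\mathcal G$, the assignments and the selections, the points set aside are independent of all other measurements, and their law does not depend on the conditioning. They are thus unconditionally independent of the other measurements. For each $(k,A)$, independently, they consist of $\mathrm{Bin}(n,1/2)$ uniform points of $A$.

Applying Lemma 8 to every pair yields independent PPPs with intensity $n/(72\,\mathrm{vol}(A))\ge c\lambda$, with a total error of the form (3). All remaining points, including any excess Poisson intensity, are placed in $\mathbf z_k'$. ∎

## Appendix B

This appendix proves Theorem 2. We use the Mecke formula [13, Ch. 4]. For a PPP $\Phi$ with intensity measure $\Lambda$ and measurable $f\ge0$, it states that

$$
\mathbb E\sum_{\omega_1,\dots,\omega_k\in\Phi\ \text{distinct}}f(\omega_{1:k},\Phi)=\int\mathbb Ef(\omega_{1:k},\Phi\cup\{\omega_1,\dots,\omega_k\})\,\Lambda^k(d\omega_{1:k}). \tag{13}
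$$

### A. Reduction to one target

Let $P$ be the law of $Z$. Let $P_x$ be the law of $Z\cup Y$, where $Y$ contains the measurements of an additional independent target with state $x$ at time $t$. Unions are taken scan by scan. By (13), $D_t(x\mid Z)\,dx\,P(dZ)=D_t(x)\,dx\,P_x(dZ)$. Hence

$$
\mathbb E\int|D_t(x\mid Z)-D_t(x)|\,dx=2\int D_t(x)\,\mathrm{TV}(P_x,P)\,dx. \tag{14}
$$

Let $Y^R$ be the part of $Y$ in $[-R,R]^d$. Adding the same independent sets to two processes cannot increase their total variation distance. Proposition 1 therefore gives

$$
\mathrm{TV}(P_x,P)\le2\eta+\mathbb P(Y\ne Y^R\mid x)+\mathrm{TV}(\Pi\cup Y^R,\Pi). \tag{15}
$$

The supremum of a target's position norm up to time $T$ has a bounded second moment. The squared measurement noises, summed over all scans, have mean at most $C\sigma^2/\Delta\le C$. The middle term of (15) thus contributes at most $C\lambda/R^2$ to (14). We fix $R$ so that this is at most $\varepsilon\lambda/3$.

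### B. One target in Poisson clutter

We bound the last term by a second moment argument of the kind used in [14], [15]. By convexity, we may also condition on the appearance and disappearance times of the additional target.

Write $\rho=c\lambda$ for the intensity of $\Pi$. Given the path of the target, let $l_k$ be its measurement density in scan $k$. The likelihood ratio of $\Pi\cup Y^R$ with respect to $\Pi$ is the product, over the scans during its life, of

$$
L_k=1-p_D\int_{[-R,R]^d}l_k+\frac{p_D}{\rho}\sum_{z\in\Pi_k}l_k(z).
$$

For two paths, the covariance formula for Poisson sums gives $\mathbb E[L_kL_k']\le1+\rho^{-1}\int l_kl_k'$. We multiply over $k$, expand, and average over two independent paths through $x$. The chi-square divergence then satisfies

$$
1+\chi^2\le\sum_S\rho^{-|S|}\int f_S^2\le\sum_S\rho^{-|S|}\sup f_S. \tag{16}
$$

Here $S$ ranges over subsets of the scans during the target's life, and $f_S$ is the joint density of its noisy positions in $S$ given $x(t)=x$. The empty set contributes 1.

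Given the state at one time, the position at a time distance $\beta\le T$ has covariance at least $c\beta^3I$, in either direction. Forwards, this follows from (1). Backwards, the conditional state covariance is $(\Sigma^{-1}+F_\beta^TQ_\beta^{-1}F_\beta)^{-1}$, where $\Sigma\succeq cI$ is the prior covariance of the earlier state. Since $F_\beta^{-1}Q_\beta F_\beta^{-T}\preceq CI$, the conditional covariance is at least $cF_\beta^{-1}Q_\beta F_\beta^{-T}$. The position block of this matrix is $cq\beta^3I/3$.

Given $x(t)$, the two sides of $t$ are independent, and no group straddles $t$. On each side, order $S$ by increasing distance from $t$ and factor $f_S$ into conditional densities. Every factor is at most $C\sigma^{-d}$.

Now consider the first scan of $S$ in a group. Suppose that this is the $j$-th group beyond the previous group met by $S$, or beyond $t$ if there is none. The time distance from the previous scan of $S$, or from $t$, is at least $jh$. By the Markov property and the covariance bound, this factor is at most $C(j\Delta)^{-3d/2}$.

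On each side, $S$ is specified by a sequence of steps. Each step consists of a value of $j$ and a nonempty subset of the group reached. For $\lambda\ge\lambda_b$, the total weight of one step is at most

$$
\vartheta=C\sum_{j\ge1}j^{-3d/2}\sum_{k=1}^b\lambda^{-k}\Delta^{-3d/2}\sigma^{-d(k-1)}
\le C\sum_{k=1}^b\Big(\frac{\lambda_k}{\lambda}\Big)^k\le C\frac{\lambda_b}{\lambda}.
$$

If $\vartheta<1$, (16) gives $1+\chi^2\le(1-\vartheta)^{-2}$, whatever the number of scans. We also have $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. A sufficiently large constant in (4) makes both $\vartheta$ and $\eta$ as small as required. Equations (14) and (15) now give (5).

### C. Synchronised sensors

At each scan time, form one set for every nonempty subset $B$ of the sensors. For each target detected by exactly the sensors in $B$, this set contains the average of its measurements, which has noise variance $\sigma^2/|B|$.

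The deviations from the average are independent of the average and of the target state. The original scans can therefore be generated from these $2^m-1$ sets by a random mechanism that is the same under $P$ and $P_x$. It suffices to bound the total variation distance for these sets.

A target contributes to any given set, or to none, with probability bounded below. The proof of Proposition 1 thus applies with these sets in place of the scans of a group.

A target contributes to at most one set at each time. Let $p_B$ be the probability of set $B$ and $l_B$ the corresponding measurement density. The likelihood ratio at that time is

$$
L=1+\sum_Bp_B\Big(\rho^{-1}\sum_{z\in\Pi_B}l_B(z)-\int_{[-R,R]^d}l_B\Big).
$$

Hence $\mathbb E[LL']\le1+\rho^{-1}\sum_B\int l_Bl_B'$. The sum in (16) now contains at most one measurement per group, and the preceding argument applies with $b=1$. ∎

## Appendix C

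This appendix proves Theorem 4. A tuple is *pure* if all its measurements come from one target, and *impure* otherwise. Define

$$
u=(\sigma/\Delta^{3/2})^d,\qquad\zeta=u^{(m-1)/m}(1+a)=u^{(m-1)/m}+\lambda/\lambda_m.
$$

Both $\zeta$ and $\lambda\Delta^{2d}$ can be made arbitrarily small through the constant $c$ in the theorem. We assume that both are at most 1. Constants may depend on $\ell$, and those written $C_G$ may also depend on $G$.

### A. Confirmed impure tuples

Fix the periods and the link costs of a chain $y_0,\dots,y_k$. Call each of its scans a *slot*. By (13), the expected number of such chains is a sum over the partitions of the slots according to origin, each clutter point being its own origin. Each term is the integral, over the region allowed by the costs, of a product with one intensity per origin.

We bound the intensity of one origin period by period, forwards in time. Suppose that it occupies $b$ slots of a period.

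- In the first period that it occupies, the intensity is at most $C\lambda$ if $b=1$. If $b\ge2$, it is at most $C\lambda\delta^{-d}\sigma^{-d(b-2)}$. Indeed, the state intensity is at most $C\lambda$, so two positions at least $\delta$ apart in time have joint intensity at most $C\lambda\delta^{-d}$. Each further measurement has conditional density at most $C\sigma^{-d}$.
- If it last occurred $j$ periods earlier, the time gap is at least $j\Delta/m$. By (1), the conditional density of the $b$ measurements is at most $C(j\Delta)^{-3d/2}\sigma^{-d(b-1)}$.

A partition is specified by dividing the slots of each period into parts, and stating for each part whether its origin is new or which earlier part it continues. There are at most $m$ earlier parts at each distance $j$, and $\sum_jj^{-3d/2}<\infty$. After summing over the earlier part, a part with $b$ slots contributes at most $C\Delta^{-3d/2}\sigma^{-d(b-1)}w$, where

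$$
w=\begin{cases}1&\text{for a continued origin},\\ a&\text{for a new origin with }b=1,\\ \lambda\Delta^{2d}&\text{for a new origin with }b\ge2.\end{cases}
$$

Given the preceding tuple in time, a link cost of at most $g$ confines $z_1$ to a ball of radius $g\Delta^{3/2}$. It then confines each of $z_2,\dots,z_m$ in turn to a ball of radius $g\sigma$. The allowed volume is at most $Cg^{dm}\Delta^{3d/2}\sigma^{d(m-1)}$. A period with $J$ parts, other than the oldest period, therefore contributes at most

$$
Cg^{dm}u^{J-1}\prod_{\text{parts}}w. \tag{17}
$$

An impure tuple has $J\ge2$. We sum (17) over the choices of new or continued origins. If $J=m$, the factor after $Cg^{dm}$ is at most $u^{m-1}(1+a)^m=\zeta^m$. If $J<m$, some part has at least two slots, and the factor is at most $C(u(1+a))^{J-1}\le C\zeta$. Each impure tuple thus contributes at most $Cg^{dm}\zeta$.

In the oldest period we keep the exact intensities and integrate them last. This gives at most $C\lambda$ if that tuple is pure, and at most $C\lambda^m$ in general.

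There are at most $2^{Gk}$ sequences of positive integer costs with $g_1+\dots+g_k\le Gk$. Given these costs and the period of $y_0$, there are at most $\prod_jg_j$ choices for the other periods. Moreover, $\prod_jg_j\le G^k$.

If an impure tuple is confirmed, stop its chain at the first pure tuple, or at $y_n$ if there is none. The stopped chain still satisfies (8) up to its length. The expected number of confirmed impure tuples in a period is therefore at most

$$
C\lambda\sum_{k\ge1}(C_G\zeta)^k+C\lambda^m(C_G\zeta)^n\le C_G'\zeta\lambda, \tag{18}
$$

provided that $C_G\zeta\le1/2$. We have used $\lambda\ge1$ and $\lambda^m\le\Delta^{-2dm}\le2^{n-1}$.

### B. Confirmation of true targets

The filter only uses the last $G(n+1)$ available periods, which exist when $\Delta$ is small. Consider a target that is alive at $t$ and appeared before these periods. This excludes an expected number of at most $C_G\lambda\Delta\log(1/\Delta)$ targets.

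The target produces a pure tuple in each period independently with probability $p_D^m$. For such a tuple $y$ in period $i$, both $\|\hat x(y)-x(\tau_i)\|_\Delta$ and $\mathrm{res}(y)$ have bounded means. This follows from (1) and

$$
\sigma\le\Delta^{3/2},\qquad\sigma/\delta=m\Delta^{1/2},\qquad\delta\le\Delta,\qquad\delta^{3/2}\le\sigma.
$$

In the norm (2), $F_{j\Delta}$ has operator norm at most $1+j$, and the process noise over $j$ periods has mean norm at most $Cj^{3/2}$. The gaps between pure tuples are geometric. Hence the costs $g_1,g_2,\dots$ of linking the target's successive pure tuples, starting from the most recent available one, have bounded means.

These costs depend only on the detections, the measurement noises and the Brownian increments. Extending those variables to the infinite past makes $(g_j)$ a stationary sequence. The maximal ergodic inequality gives

$$
\mathbb P\Big(\sup_k\frac1k\sum_{j\le k}g_j>G\Big)\le\frac{\mathbb Eg_1}{G}\le\frac CG.
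$$

A chain satisfying (8) goes back at most $Gn$ periods. If it starts in the last $G$ available periods, it does not use the extension. The target therefore has a confirmed pure tuple in these $G$ periods with probability at least $1-(1-p_D^m)^G-C/G$.

### C. Error of the reported set

Put $r_0=r/3$. Consider the pure tuples in the last $G$ available periods whose target has disappeared by $t$, or whose prediction is farther than $r_0$ from its target. By Markov's inequality, their expected number is at most $C_G\lambda(\Delta+1/r_0)$. By (13), the expected number of targets with another target within $6r_0$ is at most $Cr_0^{2d}\lambda^2\Delta^{2d}$.

Let $N_1$ count the targets that have no prediction within $r_0$, or have another target within $6r_0$. Let $N_2$ count the predictions with no target within $r_0$.

By maximality of the reported set, every target not counted in $N_1$ has a reported estimate within $3r_0$, and these estimates are distinct. At most one reported estimate lies within $r_0$ of any target, so $|\hat{\mathbf x}|\le|\mathbf x_t|+N_2$. It follows that $e_r\le2N_1+N_2$. Collecting the bounds gives

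$$
\frac{\mathbb Ee_r}{\lambda}\le C\Big((1-p_D^m)^G+\frac1G\Big)+C_G\Big(\frac1{r_0}+\zeta+\Delta\log\frac1\Delta\Big)+Cr_0^{2d}\lambda\Delta^{2d}.
$$

Choosing first $G$, then $r_0$, and finally $c$ makes this at most $\varepsilon$. ∎

## Appendix D

This appendix proves the results of Section V-B.

### A. Proof of Theorem 6

Consider a target with at least $j$ complete periods. Let $z^1,\dots,z^j$ be its measurements from sensor 1 in the first $j$ of them. All these measurements have arrived when the list is $\mathcal L$. If the target is retained, the rule of Section V-B implies that some hypothesis in $\mathcal L$ contains all of them.

Let $H$ be the number of hypotheses in $\mathcal L$ that contain $z^1$. A hypothesis has at most $\ell+2$ measurements from sensor 1 in the window. The sum of $H$ over these targets is therefore at most $(\ell+2)|\mathcal L|$.

By (13), we can treat the target as an additional independent one. We replace the other measurements by $(\Pi_k\cup\mathbf z_k')_k$ from Proposition 1. This changes the expectation of any $[0,1]$-valued function by at most $\eta$. We continue the target's motion after its disappearance, and condition on:

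- its appearance and disappearance times, its detection indicators, and its states at the times $\tau_{i'}+\Delta/2$ after its appearance;
- its measurements outside the periods of $z^2,\dots,z^j$;
- the unlabelled union of $\Pi_k$ and the target's measurement, in each of the $j-1$ scans containing $z^2,\dots,z^j$;
- all other $\Pi_k$, all $\mathbf z_k'$, and any randomness of the tracker.

The scans of sensor 2 in the periods of $z^2,\dots,z^j$ have not yet arrived. The conditioning therefore determines $\mathcal L$ and $H$.

By the Markov property, $z^2,\dots,z^j$ are conditionally independent. Let $\phi$ be the Gaussian density of one of them given the conditioned states. Its covariance has the form (12). Because $\Pi_k$ has constant intensity on the cube, if all points of the union lie in the cube, the measurement equals a point $z$ of the union with probability $\phi(z)/\sum_{z'}\phi(z')$. This is at most $C/a$ if the union has at least $ca$ points within $\Delta^{3/2}$ of the mean of $\phi$.

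The means of the densities $\phi$ are conditional expectations of positions. Their norms are thus bounded by the conditional expectation of $\sup_{t'\le T}|p(t')|$. As in Appendix B, we can choose $R$, independently of $\ell$, so that all these means and all the target's measurements lie in $[-R+1,R-1]^d$ except with an arbitrarily small probability $\varepsilon'$. By a Poisson tail bound, the point counts then hold in all the scans, except with further probability $C\Delta^{-1}e^{-ca}$.

When these conditions on the unions hold, a union bound over the hypotheses containing $z^1$ applies. It bounds the conditional probability that one of them contains $z^2,\dots,z^j$ by

$$
\min\{1,\ H(C/a)^{j-1}\}.
$$

This function takes values in $[0,1]$, so we can return to the original model at a further cost $\eta$. Summing over targets by (13) gives the first term of (11), plus at most $C\lambda(\varepsilon'+\eta+\Delta^{-1}e^{-ca})$. This remainder is at most $\varepsilon\lambda$ when $\varepsilon'$ is small and $a/\log(1/\Delta)$ is large. ∎

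### B. Proof of Corollary 7

Under (10), $a=\Delta^{-d(\nu-3/2)}\gg\log(1/\Delta)$. The expected number of targets with $\ell+2$ complete periods is at least $c\,p_D^{2(\ell+2)}\lambda$. Theorem 6 with $j=\ell+2$ and a sufficiently small $\varepsilon$ gives the lower bound.

Now let $s=5/2$, so that $\delta=\Delta^2/2$, and put $\gamma=\log(1/\Delta)$. Keep the tuples of the window with $|z_2-z_1|\le\gamma\delta$. In each period, the expected number kept is at most $C\lambda+C\lambda^2(\gamma\delta)^d=O(\lambda)$.

Start one hypothesis from each kept tuple $y'$. In each later period of the window, add the kept tuple $y$ with $g(y,y')\le\gamma$ if there is exactly one. This produces $O(\lambda)$ hypotheses in expectation.

By (17), the expected number of links from a pure tuple $y'$ to a later tuple that is impure or belongs to another target is at most

$$
C_\ell\,\lambda\,\gamma^{2d}(\zeta+\lambda\Delta^{2d})=o(\lambda).
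$$

Here we have used $\zeta=\Delta^{d/2}+\Delta^{d(2-\nu)}$ and $\lambda\Delta^{2d}=\Delta^{d(2-\nu)}$.

The velocity estimates of a target's own tuples, and the costs of linking them within the window, have bounded means. Since $\gamma\to\infty$, these tuples are all kept and linked to the first one with probability $1-o(1)$. Hence, for all but an expected $o(\lambda)$ of the targets with a complete period, the hypothesis started from the first pure tuple contains the measurements of all complete periods. ∎
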